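# Parallel Butterfly Counting and Peeling Without Heaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Shun proved work, span, and space bounds for counting the butterflies of a bipartite graph in parallel, and for peeling its vertices or edges by butterfly count. Their proofs use a batch-parallel Fibonacci heap, a second bucketing structure, and parallel integer sorting, semisorting, and hash tables. We give a short proof of these bounds in the same model (arbitrary forking, concurrent reads and writes, and atomic adds). The only outside result that it uses is parallel prefix sum.

The heap and the bucketing structure are replaced by scans of two unsorted arrays. An item that lies in $t$ butterflies is scanned $O(1+\sqrt t)$ times, which costs no more than deleting it. As a result, the priority-queue terms disappear from the work and space bounds, and $\rho$ rounds of peeling on $n$ vertices take $O(\rho\log n)$ span with high probability.

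## 1 Introduction

A *butterfly* is a 4-cycle in a bipartite graph. The number of butterflies through a vertex or an edge measures how dense the graph is around it. Repeatedly deleting the vertices or edges with the fewest butterflies, which is called *peeling*, yields the tip and wing decompositions [18, 21].

Shi and Shun [19] gave work-efficient parallel algorithms for counting and for peeling. The hardest part of their analysis concerns finding the items of minimum count in each peeling round. For this they parallelize the Fibonacci heap, amortize its concurrent cascading cuts, and build buckets on top of it. When the counts are small, they restart with a different structure.

We show that no priority queue is needed. Liu et al. [15] observed that for $k$-core one can rescan all remaining vertices at each value of $k$, and charge the scans of a vertex to its degree. For butterflies the same charge is the butterfly count of the vertex. This is too much, since the budget of a vertex is its number of wedges, and its butterfly count can be quadratic in that number. We therefore rescan only the items whose counts lie in a window above the minimum, using windows of widths $1,2,3,\dots$ in turn. This reduces the charge to its square root.

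Let $G=(U,V,E)$ be a simple bipartite graph without isolated vertices, with $n$ vertices, $m$ edges, arboricity $\alpha$, and $b$ butterflies. Let $\rho_v$ and $\rho_e$ be the numbers of rounds needed to peel $U$ and $E$, and write $\rho$ for whichever applies. Put

$$P=\sum_{v\in V}\deg(v)^2,\qquad Q=\sum_{(u,v)\in E}\ \sum_{u'\in N(v)}\min(\deg(u),\deg(u')).$$

We prove the following bounds. As in [19], peeling receives the initial counts as input.

| Problem | Work | Span | Space |
|---|---|---|---|
| Counting (total, per vertex, per edge) | $O(\alpha m)$ expected | $O(\log m)$ w.h.p. | $O(\min(n^2,\alpha m))$ |
| Vertex peeling | $O(P)$ | $O(\rho_v\log n)$ | $O(n^2)$ |
| Edge peeling | $O(Q)$ expected | $O(\rho_e\log m)$ w.h.p. | $O(m)$ |
| Either peeling, storing wedges | $O(\alpha m)$ expected to store the wedges, then $O(b)$ | $O(\rho\log n)$ w.h.p. | $O(\alpha m)$ |

These rows give the main results of [19], which are Theorems 4.4–4.9 of the extended version. The first row is the same as theirs. In the next two rows, their span has another logarithmic factor, and their work has an extra term $\rho\log n$. They can lower that term to $\min(\text{max-b},\rho\log n)$ with max-b more space, where max-b is the largest count. In the last row they need either the extra work and span or the extra space. Their algorithms for that row also begin by storing the wedges. Their statements leave out this cost, which we read as charged to counting and display separately.

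Our contributions are the following.

1. A peeling procedure on plain arrays, whose analysis gives all of the peeling bounds.
2. A short hashing argument that supplies all of the randomized primitives needed for counting and peeling.

## 2 Preliminaries

**Graph Notation.** The graph is given by adjacency arrays, and $N(v)$ is the neighborhood of $v$. Since $n/2\le m\le n^2$, we have $O(\log m)=O(\log n)$. A *wedge* is a path $(x,y,z)$ with *endpoints* $x\neq z$ and *center* $y$. For a vertex or edge $x$, let $b(x)$ be the number of butterflies that contain it.

The *arboricity* $\alpha$ is the least number of forests that partition $E$. Root every tree of these forests and assign each edge to its child endpoint. Each vertex receives at most $\alpha$ edges, which gives the inequality of Chiba and Nishizeki [4]:

$$\sum_{(u,v)\in E}\min(\deg(u),\deg(v))\le\sum_{x\in U\cup V}\alpha\deg(x)=2\alpha m.\tag{1}$$

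**Peeling.** The set $X$ of *items* is $U$ for vertex peeling and $E$ for edge peeling. For $x\in Y\subseteq X$, let $b_Y(x)$ count the butterflies that contain $x$ and have all of their items in $Y$. This number can only fall when $Y$ shrinks. The task is to compute, for every item, its *tip* or *wing number*

$$\theta(x)=\max_{Y\ni x}\ \min_{y\in Y}b_Y(y).$$

The usual definition also asks that $Y$ be connected by butterflies, and maximal. This gives the same number, because the butterfly-connected component of $x$ in $Y$ has unchanged counts and extends to a maximal such set.

The *peeling complexity* $\rho$ is the number of rounds needed to empty $X$ when each round deletes all items of minimum current count.

**Model of Computation.** We use the model of [19]. *Work* is the number of operations, and *span* is the length of a longest chain of dependent operations. A parallel loop forks all of its iterations in constant span. Reads, writes, and atomic adds have unit cost even when concurrent. An arbitrary concurrent write wins, and an atomic add need not return a value. Words have $O(\log n)$ bits.

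As in the bounds of [19], space counts the arrays that an algorithm allocates, and not the local variables of loop iterations. A bound holds *with high probability* (w.h.p.) if, for each constant $\gamma$, it holds with probability at least $1-n^{-\gamma}$ for a suitable hidden constant. Our outputs are always correct.

**Parallel primitives.** Prefix sums of $K$ values under an associative operation take $O(K)$ work and $O(\log K)$ span [11]. Hence so do finding a minimum and filtering an array. We prove the following lemma in Section 5.

**Lemma 2.1.** *Given an array of $K\le n^{O(1)}$ entries with $O(\log n)$-bit keys, each of the following takes $O(K)$ expected work, $O(\log n)$ span w.h.p., and $O(K)$ space.*

*(a) Assigning each entry a cell in a table of size $O(K)$, so that two entries share a cell exactly when their keys are equal.*

*(b) Building a dictionary that finds the cell of any fixed key, or reports its absence, in $O(1)$ expected steps. W.h.p., all lookups take $O(\log n)$ steps.*

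*(c) Reordering the array so that equal keys are contiguous.*

## 3 Peeling Framework

Algorithm 1 is common to all of our peeling results. Call an item *live* until it is deleted. The array $c$ holds the count $c[x]=b_Y(x)$ of each live item, where $Y$ is the live set. After a set $A$ is deleted, a subroutine UPDATE restores $c$. It returns a list $D$ of distinct live items that includes all those whose counts changed.

**Algorithm 1** (peeling; initially $c[x]=b(x)$)

```
 1  L ← X;  j ← 0
 2  while L is nonempty do                               ▷ a phase
 3      j ← j + 1;  τ ← j + min{c[x] : x ∈ L}
 4      S ← {x ∈ L : c[x] < τ}
 5      while S is nonempty do                           ▷ a level
 6          k ← min{c[x] : x ∈ S};  A ← {x ∈ S : c[x] = k}
 7          while A is nonempty do                       ▷ a round
 8              delete the items of A and label them k
 9              D ← UPDATE(A)
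10              append to S each x ∈ D with c[x] < τ that is not in S
11              A ← {x ∈ D : c[x] ≤ k}
12          S ← the live items of S
13      L ← the live items of L
```

The lists are arrays of capacity $|X|$, and one bit per item records membership in $S$. Counts only fall, and only those of items in $D$ change. Hence two invariants hold whenever Line 7 is reached:

- The live items of $S$ are exactly the live items with $c[x]<\tau$.
- $A$ is exactly the set of live items with $c[x]\le k$.

It follows that Line 6 finds the minimum count over all live items. When a level ends, all live counts exceed $k$, so $k$ strictly increases from level to level. When a phase ends, all live counts are at least $\tau$.

### 3.1 Correctness and number of rounds

Let $x$ receive label $k$. The live set at the start of that level contains $x$ and has minimum count $k$, so $\theta(x)\ge k$. Conversely, take any $Y\ni x$, and let $y$ be an item of $Y$ that is deleted earliest. At the start of that round all of $Y$ is live, and labels never decrease, so $b_Y(y)\le c[y]\le k$. Thus the label of $x$ is $\theta(x)$.

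Algorithm 1 deletes all items of count at most $k$, whereas the process defining $\rho$ deletes only those of minimum count. Let $Z_i$ and $Y_i$ be their respective live sets after $i$ rounds. We show by induction that $Z_i\subseteq Y_i$, so that Algorithm 1 has at most $\rho$ rounds.

Suppose that $\emptyset\ne Z_i\subseteq Y_i$, and let $\mu$ be the minimum count in $Y_i$. Every item of $Y_i$ has $\theta\ge\mu$, so the next label $k$ is at least $\mu$. Any $x\in Z_i\setminus Y_{i+1}$ then has $b_{Z_i}(x)\le b_{Y_i}(x)=\mu\le k$, and is deleted in the next round. Hence $Z_{i+1}\subseteq Y_{i+1}$.

### 3.2 Cost of scanning

Let $\mu_j$ be the minimum live count at the start of phase $j$. The values of $k$ in this phase are distinct integers in $[\mu_j,\mu_j+j)$, so the phase has at most $j$ levels. Also $\mu_{j+1}\ge\mu_j+j$, and so $\mu_j\ge\binom j2$. An item $x$ deleted in phase $j$ therefore satisfies

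$$b(x)\ge\mu_j\ge\binom j2,\qquad\text{and hence}\qquad j\le1+\sqrt{2b(x)}.$$

This item is in $L$ for $j$ phases. It is in $S$ only during phase $j$, since every item that enters $S$ is deleted before the phase ends. Thus it is in $S$ for at most $j$ levels. Lines 3, 4, 6, 12, and 13 together spend $O(j)=O(1+\sqrt{b(x)})$ work on it.

### 3.3 Collecting the changed items

Each of our UPDATE routines is a *loop nest*. By this we mean a constant number of nested parallel loops, the outermost over $x\in A$, that do not read $c$. Each innermost iteration performs $O(1)$ atomic adds on counts of live items.

For any loop nest, we obtain $D$ in $O(|X|)$ space as follows. While it runs, count its iterations at all depths with atomic adds, and let $T$ be the total. If $T\ge|X|$, let $D$ consist of all live items.

Otherwise, replay the loops one depth at a time, using prefix sums to give each iteration its own place in an array of length $O(T)$. In place of each add, record the item affected. To remove repetitions, each record writes its position into a cell belonging to its item, and we keep the records whose writes won. In both cases, producing and filtering $D$ multiplies the work by a constant, and needs only one replay and $O(\log n)$ further span.

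Every phase contains a level and every level contains a round, so each line of Algorithm 1 runs $O(\rho)$ times. We have proved the following.

**Lemma 3.1.** *Suppose that UPDATE is a loop nest that spends at most $w(x)$ work on each $x\in A$. Then Algorithm 1 computes $\theta$ in*

$$O\Big(\sum_{x\in X}\big(1+w(x)+\sqrt{b(x)}\big)\Big)$$

*work, using $O(|X|)$ space besides the data that UPDATE reads. If UPDATE has $O(\log n)$ span, then the total span is $O(\rho\log n)$.*

## 4 Algorithms

### 4.1 Counting

We use the degree order of Chiba and Nishizeki [4]. Following Burkhardt and Harris [3], we compare vertices when needed and never sort them. Write $y\prec x$ if $\deg(y)<\deg(x)$, breaking ties by identifier.

Call a wedge $(x,y,z)$ *ordered* if $y\prec x$ and $z\prec x$, and call $(x,z)$ its *key*. To generate the ordered wedges, loop in parallel over all $x$, all neighbors $y\prec x$ of $x$, and all $z\in N(y)$. By (1), the number $K$ of innermost iterations satisfies

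$$m\le K=\sum_{(u,v)\in E}\min(\deg(u),\deg(v))\le2\alpha m.$$

The iterations with $z=x$ match up the two positions at which an edge is stored, so a first pass gives each edge a single identifier.

Every butterfly has a unique $\prec$-largest vertex $x$, and a unique vertex $z$ opposite to it. Hence butterflies correspond one-to-one to unordered pairs of distinct ordered wedges with the same key. Each edge of a butterfly lies in exactly one of its two wedges. Writing $t(p)$ for the number of ordered wedges with the key of $p$, we get

$$b(e)=\sum_{\text{ordered }p\,\ni\, e}(t(p)-1),\qquad b(v)=\frac12\sum_{e\ni v}b(e),\qquad b=\frac14\sum_{e\in E}b(e)\tag{2}$$

for every edge $e$ and vertex $v$.

To compute $t$, we need one counter per key. First find $K$ by a prefix sum. If $K\ge n^2$, use an $n\times n$ table, and regenerate the wedges whenever they are needed. If $K<n^2$, write the wedges into an array with a prefix sum and a filter, and apply Lemma 2.1(a). The space is $O(\min(n^2,K))$ in either case. Each wedge now adds 1 to its counter, and we then evaluate (2) by atomic adds in $O(K)$ work and constant span. This proves the counting bound.

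**Theorem 4.1.** *The total, per-vertex, and per-edge butterfly counts can be computed in $O(\alpha m)$ expected work, $O(\log m)$ span w.h.p., and $O(\min(n^2,\alpha m))$ space.*

### 4.2 Peeling

By Lemma 3.1, it remains to supply UPDATE.

#### 4.2.1 Per vertex

For distinct $u,u'\in U$, let $d(u,u')=|N(u)\cap N(u')|$. These two vertices share $\binom{d(u,u')}2$ butterflies. Since no vertex of $V$ is deleted, we compute $d$ only once, in an $n\times n$ table. One pass over the wedges $(u,v,u')$ zeroes the cells $(u,u')$, and a second pass adds 1 per wedge. The other cells are never read and need no initialization. This takes $O(P)$ work and constant span.

UPDATE loops over $u\in A$, $v\in N(u)$, and live $u'\in N(v)$, and subtracts $(d(u,u')-1)/2$ from $c[u']$. We keep one fractional bit in $c$ for this purpose. The pair $(u,u')$ is met $d(u,u')$ times, so it contributes $\binom{d(u,u')}2$ in total. A butterfly through $u'$ has only one other item, so no butterfly is subtracted twice.

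Let $s(u)=\sum_{v\in N(u)}\deg(v)\ge1$. Then $w(u)=O(s(u))$. Each butterfly through $u$ is a pair of wedges with endpoint $u$, and there are at most $s(u)$ such wedges, so $\sqrt{b(u)}\le s(u)$. Since $\sum_{u\in U}s(u)=P$, Lemma 3.1 gives the following.

**Theorem 4.2.** *Given the per-vertex counts, the tip numbers of $U$ can be computed deterministically in $O(\sum_{v\in V}\deg(v)^2)$ work, $O(\rho_v\log n)$ span, and $O(n^2)$ space.*

Either side may serve as $U$. Shi and Shun peel the side that holds the endpoints of fewer wedges. For that choice $P\le\sum_{u\in U}\deg(u)^2$, which is the sum appearing in their Theorem 4.6.

#### 4.2.2 Per edge

The following rule gives an UPDATE for either kind of item, whenever we can list butterflies. Order the items by their round of deletion, which is $\infty$ for live items, and break ties by identifier.

> **Listing rule.** For each $x\in A$, list the butterflies of the original graph that contain $x$. For each one in which $x$ is the first item, subtract 1 from the count of each of its live items.

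Each butterfly is subtracted exactly once, in the round in which it first loses an item. Hence the rule restores $c$.

To list the butterflies through an edge, we first store the edges and their identifiers in a dictionary, using Lemma 2.1(b). For $e=(u,v)$, loop over $u'\in N(v)\setminus\{u\}$ and over the vertices $v'\ne v$ in the shorter of $N(u)$ and $N(u')$. Look up $(u,v')$, $(u',v')$, and $(u',v)$, and report a butterfly if all are edges.

Let $Q_e=\sum_{u'\in N(v)}\min(\deg(u),\deg(u'))\ge1$. The listing makes $O(Q_e)$ lookups, and it shows that $b(e)\le Q_e$. The keys looked up depend only on $G$, so $w(e)$ has expectation $O(Q_e)$. W.h.p., all lookups take $O(\log n)$ steps, and then every call of UPDATE has $O(\log n)$ span. We apply Lemma 3.1 with the dictionary fixed and take expectations.

**Theorem 4.3.** *Given the per-edge counts, the wing numbers can be computed in $O(Q)$ expected work, $O(\rho_e\log m)$ span w.h.p., and $O(m)$ space.*

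#### 4.2.3 Storing all wedges

With more space, we can list butterflies from the ordered wedges, as in [4, 20, 19]. Write these wedges into an array, group them by key using Lemma 2.1(c), and discard the groups of size one. A second grouping, of the pairs (item, wedge containing it), gives each item an array of its remaining wedges.

Items with $b(x)=0$ have $\theta(x)=0$, and we drop them from $X$. If there are any, they form the first round of the process defining $\rho$. Dropping them therefore does not increase $\rho$, and it changes no other value of $\theta$.

To list the butterflies through $x$, loop over the stored wedges $p$ containing $x$, and over the other wedges $p'$ in the group of $p$. Report $\{p,p'\}$ unless $p'$ also contains $x$ and precedes $p$ in the group. Each butterfly through $x$ is reported once and examined at most twice, and every $p$ has a partner. Thus the listing rule has $w(x)=O(b(x))$ and constant span. Every remaining item has $b(x)\ge1$, and $\sum_x b(x)\le4b$, so Lemma 3.1 gives the following.

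**Theorem 4.4.** *After a preparation taking $O(\alpha m)$ expected work and $O(\log n)$ span w.h.p., the tip numbers of $U$ or the wing numbers can be computed deterministically in $O(b)$ work. The span is $O(\rho_v\log n)$ or $O(\rho_e\log n)$, respectively, and the total space is $O(\alpha m)$.*

## 5 Parallel Hashing

We now prove Lemma 2.1.

**Hash functions.** Let $M$ be the power of two in $[4K,8K)$, and let $R=n^{O(1)}$ be a power of two exceeding all possible keys. We use Dietzfelbinger's functions [8],

$$h(q)=\big\lfloor\big((aq+a')\bmod RM\big)/R\big\rfloor,$$

where $a$ and $a'$ are independent uniform integers in $[0,RM)$.

For $q\ne q'$, the values $h(q)$ and $h(q')$ are independent and uniform in $[0,M)$. Indeed, modulo $RM$, the value $aq+a'$ is uniform and independent of $a$. Given this value, $aq'+a'$ is uniform on a residue class modulo $\gcd(q'-q,RM)$. That modulus divides $R$, so the class meets each of the $M$ intervals of length $R$ equally often.

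**Assigning cells.** Start with an empty table of size $M$ and all entries *waiting*. Run trials $i=0,1,2,\dots$ until no entry waits. Trial $i$ draws a fresh function $h_i$. Each waiting entry with key $q$ writes $(q,i)$ into cell $h_i(q)$, unless that cell was filled in an earlier trial. After all writes, it reads the cell and stops waiting if it finds $q$. Entries with equal keys act alike, so they receive the same cell.

Say that a key $q$, present in the array or not, is *blocked* in trial $i$ if cell $h_i(q)$ holds a different key at the end of that trial. Fix the outcome of all earlier trials. Each other key $q'$ either already has a cell, which $h_i(q)$ hits with probability $1/M$, or is waiting, and then $h_i(q')=h_i(q)$ with probability $1/M$. So $q$ is blocked with probability at most $K/M\le1/4$, however write conflicts are resolved. Therefore

$$\Pr[\,q\text{ is blocked in each of trials }0,\dots,i-1\,]\le4^{-i}.\tag{3}$$

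An entry keeps waiting only while its key is blocked. The number $K_i$ of entries waiting before trial $i$ thus has expectation at most $K/4^i$. In particular, there are $O(\log n)$ trials w.h.p.

Filtering the waiting entries after every trial would cost too much span. Instead, for trial $i$ we cut the array into blocks of length $2^i$, and flag the blocks that contain a waiting entry. The trial forks over all blocks, and then over the entries of the flagged blocks. Each entry that fails sets the flag of its block for trial $i+1$, in a freshly zeroed array, and sets a global flag requesting that trial.

A trial then has constant span and $O(K/2^i+2^iK_i)$ work. The expected total work is

$$\sum_{i\ge0}O\big(K/2^i+2^i\cdot K/4^i\big)=O(K),$$

which proves (a).

**Lookups.** Keep the functions $h_i$. To look up $q$, inspect $h_0(q),h_1(q),\dots$ until reaching a trial in which $q$ was not blocked. The trial number stored in a cell lets us recognize this. The key is present exactly when such a trial exists and its cell holds $q$. By (3), the expected number of probes is $O(1)$. It never exceeds the number of trials.

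To store only $O(K)$ functions in the worst case, start afresh whenever $K$ trials do not suffice. An attempt fails with probability at most $K4^{-K}\le2^{-K}$. Hence expectations grow by at most a constant factor, and failed attempts use $O(\log n)$ trials in total w.h.p. This proves (b).

**Grouping.** After (a), find the multiplicity $t$ of each key by atomic adds. With a prefix sum, reserve for each key a private table whose size is the power of two in $[4t,8t)$. These tables are consecutive and have total size $O(K)$.

Run the trials again, with each entry hashing its own array position into the private table of its key. Reducing $h_i$ modulo the table size preserves uniformity and pairwise independence. Each entry has fewer than $t$ competitors, so it is again blocked with probability at most $1/4$, and the same analysis applies. Filtering out the empty cells proves (c). ∎

## 6 Related Work

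The theorems reproved here are due to Shi and Shun [19]. We do not treat their results on sparsification, on other vertex orders, or on the parallel Fibonacci heap itself. Their span analysis of batch decrease-key bounds the height of a tree by the rank of the heap, although Fibonacci heap trees can in general have linear height [5, Exercise 19.4-1]. The proofs above show that their peeling bounds do not depend on that step.

The combinatorics of Section 4.1 is not new. It is the method of Chiba and Nishizeki [4] in the sequential form of Burkhardt and Harris [3], who also give the identities (2) and match the two copies of an edge in the same way. The count updates follow Sarıyüce and Pinar [18] and Shi and Shun [19]. Peeling from stored wedges is due to Wang et al. [20]. The proof that the labels are correct is the standard one for monotone counts [2].

The closest predecessor of Section 3 is the $k$-core analysis of Liu et al. [15]. Their charge is linear in the initial count. It would be enough for the scans in Theorems 4.3 and 4.4, but not for those in Theorem 4.2.

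Treating a range of small keys separately is an old idea. It appears in multilevel buckets [6], radix heaps [1], Julienne [7], and the hierarchical buckets of [15]. Lakhotia et al. [13, 14] split tip and wing numbers into ranges and peel each range sequentially. For a bounded number of ranges, [13] states an $O(P)$ work bound for tip decomposition, using Fibonacci heaps within the ranges. Our addition is that a square-root charge fits within the wedge budget, and that a single growing window achieves it.

Hashing by repeated trials goes back at least to Matias and Vishkin [16]. The primitives in Lemma 2.1 are known [9, 10], and [19] uses them together with integer sorting [17]. Skipping empty blocks by means of flags is also standard, and a recent example is [12]. Doubling the block length in each trial is what keeps our proof short. It relies on constant-span forking, and we make no claim for binary forking.

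## 7 Conclusion

In the model of Shi and Shun, their counting and peeling bounds follow from prefix sums, pairwise independent hashing, and array scans. Peeling needs no priority queue, because the scans of an item cost only about the square root of its butterfly count, and the work of deleting the item already covers this.
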